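\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rmax}{\rho^{\max}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Coupling Proof for Univariate DRO]{A Coupling Proof of the Error
Bound for Safely Approximated Distributionally Robust Constraints with
Indicator Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

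\begin{abstract}
Dienstbier, Liers, R\"osel and Rolfes approximate the worst-case probability
of an interval, under moment bounds and a density envelope, by a linear
program on a grid. Their main theorem says that this approximation is safe
and that its error is at most linear in the grid width, uniformly over all
intervals. We give a short, self-contained proof that uses no duality. Safety
follows by rounding a random variable to the grid without bias. The error
bound follows from one coupling in the opposite direction and a convex
combination. The linear program and the hypotheses are unchanged, and the
resulting bound is smaller.
\end{abstract}

\keywords{Distributionally Robust Optimization, Safe Approximation,
Stochastic Rounding, Coupling}
\subjclass[2020]{90C17, 90C15, 90C11}

\maketitle

\section{Introduction}\label{sec:intro}

Many decisions under uncertainty amount to choosing an interval. In particle
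separation, for instance, one chooses a time window that should capture the
desired material and miss the contaminants. If the distributions involved are
only known to belong to ambiguity sets, this leads to distributionally robust
optimization (DRO) with constraints built from the quantities
\begin{equation}\label{eq:inner}
  \val(x^-,x^+)\coloneqq\inf_{\P\in\Pcal}\ a\,\P([x^-,x^+]),
  \qquad a\in\R\setminus\{0\}.
\end{equation}
Dienstbier, Liers, R\"osel and Rolfes~\cite{DLRR} treat sets $\Pcal$ given by
two moment bounds and an upper bound on the density. They replace the
\emph{adversarial problem}~\eqref{eq:inner} by a linear program with value
$\val_N$ on a grid of width $\delta$, and they prove in
\cite[Theorem~3.5]{DLRR} that
\begin{equation}\label{eq:goal}
  0\le\val(x^-,x^+)-\val_N(x^-,x^+)\le\kappa_N
\end{equation}
for an explicit $\kappa_N=O(\delta)$ independent of $x^-,x^+$. The safety and
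the convergence of their mixed-integer model both rest on~\eqref{eq:goal}.
Our aim is a simpler proof of both inequalities.

We first place the argument in the literature. The usual route to tractable
moment-based DRO models is duality, see~\cite{DY,WKS}. It is also the route
of~\cite{DLRR}, which contains the only earlier proof of~\eqref{eq:goal} known
to us, and of the multivariate sequel~\cite{DLR}. To obtain the left
inequality, the authors of~\cite{DLRR} smooth the indicator functions, apply a
strong duality theorem of Shapiro~\cite{Shapiro}, reduce the semi-infinite
dual to a finite linear system in three lemmas, and dualize again. For the
right inequality, they redistribute an optimal weight vector, turn it into a
density proportional to the envelope on each cell, and mix the result with a
nominal measure.

We keep two ideas of that proof, namely the proportional density and the final
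mixture, for which we use the same weight. Restoring feasibility by mixing
with a Slater point is a classical device, see Robinson~\cite{Robinson}.
Related error bounds for discretized ambiguity sets are given
in~\cite{LPX,LYZ}. Our other tools are standard as well. Splitting mass
between the ends of an interval while preserving the mean underlies the
Edmundson--Madansky inequality~\cite{Madansky} and dual
quantization~\cite{PW}. Under the name of stochastic rounding, Shekhar and
Agrawal~\cite{SA} use it to discretize mean-constrained divergence problems.
The construction in Lemma~\ref{lem:spread} is modeled on the maximal coupling
of two distributions~\cite{Lindvall}.

The proof reads a feasible point of the linear program as the law of a pair
$(G,Y)$, where $G$ marks a grid cell and $Y$ is an end point of that cell. It
then passes directly between such pairs and random variables $X$ whose density
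lies below the envelope:
\[
  X\ \xrightarrow{\ \text{Lemma~\ref{lem:round}}\ }\ (G,Y),
  \qquad\qquad
  (G,Y)\ \xrightarrow{\ \text{Lemma~\ref{lem:spread}}\ }\ X .
\]
No intermediate optimization problem occurs.

Section~\ref{sec:setting} states the two problems to be compared.
Section~\ref{sec:inner} contains the entire proof of~\eqref{eq:goal}. For
completeness, Sections~\ref{sec:outer} and~\ref{sec:mip} derive the
consequences for the outer problem and its mixed-integer model, following
\cite{DLRR}.

\medskip
\noindent\textbf{The contributions} of this note are:
\begin{itemize}
\item A rounding argument of a few lines replaces the duality chain, including
  Lemmas~3.1--3.4 of~\cite{DLRR}. It also explains the correction term
  $\delta^2/4$ in the linear program as the largest variance of a rounding
  error.
\item One coupling replaces the two successive modifications of the weights.
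  It controls the mean, the second moment and the objective through a single
  exceptional event.
\item The bound improves. The factors $5$ and $2$ in $\kappa_N$ become $4$
  and $1$.
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}

\subsection{Moment and envelope constraints}

Let $T=[t_{\min},t_{\max}]$ have length $\bar T>0$. The \emph{envelope}
$\bar\rho\colon\R\to[0,\rmax]$ is measurable and vanishes outside $T$, and
$\rmax>0$. We call a random variable, or its law, \emph{dominated} if it has a
Lebesgue density that is at most $\bar\rho$. Given bounds $\mu_-\le\mu_+$ and
$\sigma_+^2$, put
\[
  \mu\coloneqq\frac{\mu_-+\mu_+}{2},\qquad r\coloneqq\frac{\mu_+-\mu_-}{2}.
\]
The ambiguity set $\Pcal$ consists of the laws of all dominated $X$ with
\begin{equation}\label{eq:moments}
  |\E X-\mu|\le r,\qquad \E(X-\mu)^2-\sigma_+^2\le r^2 .
\end{equation}
Since $t^2-(\mu_-+\mu_+)t+\mu_-\mu_+=(t-\mu)^2-r^2$, this is the set~(11)
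of~\cite{DLRR}.

\subsection{The linear program on the grid}

Let $K$ be a positive integer, $\delta\coloneqq\bar T/K$ and
$T_N\coloneqq\{t_{\min}+k\delta: k=0,\dots,K\}$. As in~\cite{DLRR}, the
subscript $N$ labels the discretization. We write $\fl t$ for the largest
point of $t_{\min}+\delta\mathbb Z$ that is at most $t$. Fix $\eta\ge0$ and,
for $\tau\in T_N$, measurable functions $\varphi_\tau$ with
$\one_{[\tau,\tau+\delta]}\le\varphi_\tau\le
\one_{[\tau-\eta,\tau+\delta+\eta]}$. The envelope mass and the
\emph{capacity} of the cell at $\tau$ are
\begin{equation}\label{eq:capacity}
  e_\tau\coloneqq\int_\tau^{\tau+\delta}\bar\rho,\qquad
  u_\tau\coloneqq\int\varphi_\tau\bar\rho,
  \qquad\text{so that}\quad 0\le u_\tau-e_\tau\le2\rmax\eta .
\end{equation}
In~\cite{DLRR} the $\varphi_\tau$ are continuous, which we do not need. For
$x^-,x^+\in T$, let
\[
  J\coloneqq[x^-,x^+],\qquad
  \tilde I\coloneqq
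  \begin{cases}
    [x^-+\delta,\ x^+-2\delta] & \text{if } a>0,\\
    (x^--2\delta,\ x^++\delta) & \text{if } a<0.
  \end{cases}
\]
The variables of the linear program~(22) of~\cite{DLRR} are non-negative
weights $w^-_\tau$, $\tau\in T_N$, and $w^+_\tau$,
$\tau\in T_N\setminus\{t_{\max}\}$, with sum one. Through
\[
  w^-_\tau=\Pr(G=\tau,\,Y=\tau),\qquad w^+_\tau=\Pr(G=\tau,\,Y=\tau+\delta),
\]
they correspond exactly to the laws of random pairs with $G\in T_N$ and
$Y\in\{G,G+\delta\}\cap T$. In this notation, the program is
\begin{subequations}\label{eq:lp}
\begin{align}
  \val_N\coloneqq\min_{(G,Y)}\quad & a\Pr(G\in\tilde I)\\
  \text{s.t.}\quad & |\E Y-\mu|\le r,\label{eq:lp-mean}\\
  & \E(Y-\mu)^2-\sigma_+^2\le r^2+\delta^2/4,\label{eq:lp-var}\\
  & \Pr(G=\tau)\le u_\tau\quad\text{for all }\tau\in T_N.\label{eq:lp-cap}
\end{align}
\end{subequations}

\section{Safety and Accuracy of the Approximation}

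\subsection{The adversarial problem}\label{sec:inner}

Fix $x^-,x^+\in T$. We begin by comparing the two objectives. As
$t-\delta<\fl t\le t$, the set $B\coloneqq\{t:\fl t\in\tilde I\}$ satisfies
\begin{align*}
  [x^-+2\delta,\,x^+-2\delta]\subseteq B\subseteq J &\qquad\text{if }a>0,\\
  J\subseteq B\subseteq[x^--2\delta,\,x^++2\delta] &\qquad\text{if }a<0.
\end{align*}
Thus $a\one_B\le a\one_J$, with equality outside a set of length at most
$4\delta$. For every dominated $X$, this gives
\begin{equation}\label{eq:objective}
  0\le a\Pr(X\in J)-a\Pr(\fl X\in\tilde I)\le4|a|\rmax\delta .
\end{equation}

The first lemma proves safety by rounding.

\begin{lemma}\label{lem:round}
If $\Pcal\neq\emptyset$, then \eqref{eq:lp} is feasible and $\val_N\le\val$.
\end{lemma}

\begin{proof}
Let $X$ have its law in $\Pcal$ and put $G\coloneqq\fl X$. Given $X$, let
$Y=G+\delta$ with probability $(X-G)/\delta$, and $Y=G$ otherwise. Then
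$Y\in T$ almost surely, and
\[
  \E(Y\mid X)=X,\qquad
  \operatorname{Var}(Y\mid X)=(X-G)(G+\delta-X)\le\delta^2/4 .
\]
Hence $\E Y=\E X$ and $\E(Y-\mu)^2\le\E(X-\mu)^2+\delta^2/4$. Moreover,
$\Pr(G=\tau)\le e_\tau\le u_\tau$. So $(G,Y)$ is feasible for~\eqref{eq:lp},
and by~\eqref{eq:objective} its value is at most $a\Pr(X\in J)$.
\end{proof}

For the way back, we would like a dominated $X$ in the cell marked by $G$. The
only obstacle is the total excess capacity
\[
  \eps\coloneqq\sum_{\tau\in T_N}(u_\tau-e_\tau).
\]

\begin{lemma}\label{lem:spread}
Let $\Pcal\ne\emptyset$ and let $(G,Y)$ satisfy~\eqref{eq:lp-cap}. Then there
is a dominated $X$, defined jointly with $(G,Y)$, such that
$\Pr(\fl X\neq G)\le\eps$.
\end{lemma}

\begin{proof}
Write $\Pr(G=\tau)=q_\tau u_\tau$ with $q_\tau\in[0,1]$. Almost surely
$u_G>0$. Given $(G,Y)$, toss a coin with success probability $e_G/u_G$. On
success, draw $X$ from $[G,G+\delta)$ with density $\bar\rho/e_G$, so that
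$\fl X=G$. The probability of failure is
\[
  p=\sum_{\tau\in T_N}q_\tau(u_\tau-e_\tau)\le\eps .
\]
The successful draws contribute to the law of $X$ a density $g$ of mass $1-p$,
which equals $q_\tau\bar\rho\le\bar\rho$ on $[\tau,\tau+\delta)$. If $p=0$, we
are done. Otherwise, the unused part $\bar\rho-g$ of the envelope has mass
$m\ge p$, because $\Pcal\neq\emptyset$ forces $\int\bar\rho\ge1$. On failure,
draw $X$ with density $(\bar\rho-g)/m$. Altogether, $X$ has density
$g+\frac pm(\bar\rho-g)\le\bar\rho$.
\end{proof}

We can now prove the main theorem. Its hypotheses and the constant $\kappa_N$
are those of \cite[Theorem~3.5]{DLRR}.

\begin{theorem}\label{thm:main}
Let $\mu_-<\mu_+$, let some $\P_0\in\Pcal$ have mean $\mu$ and variance at
most $\sigma_+^2$, and let $\eta\le\delta^2/\bigl(4\rmax(\bar T^3+1)\bigr)$.
Put
\[
  A\coloneqq(2\bar T+1)\delta+\frac{5\delta^2}{4},\qquad
  \lambda\coloneqq\max\Bigl\{\frac{2\delta}{r+2\delta},\
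  \frac{A}{r^2+A}\Bigr\}.
\]
Then, for all $x^-,x^+\in T$,
\[
  0\le\val(x^-,x^+)-\val_N(x^-,x^+)\le|a|\bigl((4\rmax+1)\delta+\lambda\bigr).
\]
In particular, \eqref{eq:goal} holds with
$\kappa_N\coloneqq|a|\bigl((5\rmax+1)\delta+2\lambda\bigr)$.
\end{theorem}

\begin{proof}
The left inequality is Lemma~\ref{lem:round}. From~\eqref{eq:capacity} and
$|T_N|\le2\bar T/\delta$ we get
$\eps\le4\rmax\eta\bar T/\delta\le\delta\bar T/(\bar T^3+1)$. Hence each of
$\eps$, $\eps\bar T$ and $\eps\bar T^2$ is at most $\delta$.

Let $(G,Y)$ be optimal for~\eqref{eq:lp} and take $X$ from
Lemma~\ref{lem:spread}. Outside an event of probability at most $\eps$ we have
$\fl X=G$, and therefore $|X-Y|\le\delta$. Since $X$, $Y$ and $\mu$ lie in
$T$, their mutual distances never exceed $\bar T$. With \eqref{eq:lp-mean},
\eqref{eq:lp-var} and~\eqref{eq:objective}, it follows that
\begin{align}
  |\E X-\mu|&\le|\E Y-\mu|+\delta+\eps\bar T\le r+2\delta,\label{eq:X1}\\
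  \E(X-\mu)^2-\sigma_+^2
    &\le\E(|Y-\mu|+\delta)^2-\sigma_+^2+\eps\bar T^2\le r^2+A,\label{eq:X2}\\
  a\Pr(X\in J)&\le\val_N+|a|(4\rmax\delta+\eps).\label{eq:X3}
\end{align}
Let $\P_1$ be the law of $X$. The mixture
$\P\coloneqq(1-\lambda)\P_1+\lambda\P_0$ is dominated. The two left-hand sides
in~\eqref{eq:moments} are convex functions of the law and are non-positive at
$\P_0$. At $\P$ they are therefore at most $(1-\lambda)(r+2\delta)\le r$ and
$(1-\lambda)(r^2+A)\le r^2$, respectively. Thus $\P\in\Pcal$, and
\[
  \val\le a\,\P(J)\le a\,\P_1(J)+|a|\lambda
  \le\val_N+|a|\bigl((4\rmax+1)\delta+\lambda\bigr).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharper}
The restriction on $\eta$ served only to bound $\eps$. Also, in~\eqref{eq:X2}
the Cauchy--Schwarz inequality lets us replace $\E|Y-\mu|\le\bar T$ by
\[
  \E|Y-\mu|\le D\coloneqq
  \min\bigl\{\bar T,\,(\sigma_+^2+r^2+\delta^2/4)^{1/2}\bigr\}.
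\]
So for every $\eta\ge0$, the same proof with mixing weight $\gamma/(1+\gamma)$
gives
\begin{equation}\label{eq:sharper}
  \val-\val_N\le|a|\Bigl(4\rmax\delta+\eps+\frac{\gamma}{1+\gamma}\Bigr),
\end{equation}
where
\[
  \gamma\coloneqq\max\Bigl\{\frac{\delta+\eps\bar T}{r},\
  \frac{2D\delta+\frac54\delta^2+\eps\bar T^2}{r^2}\Bigr\}.
\]
In particular, the exact cell masses $u_\tau=e_\tau$ may be used, and then
$\eps=0$.
\end{remark}

\begin{example}
Let $T=[0,1]$, $\bar\rho=\one_T$, $\rmax=a=1$, $\mu=\frac12$ and
$\sigma_+^2=\frac1{12}$, so that $\Pcal$ contains only the uniform law. Take
$J=[\xi,1-\xi]$ with $0<\xi<\delta\le\frac14$. Then $\val=1-2\xi$ and
$B=[2\delta,1-2\delta)$, so the pair from Lemma~\ref{lem:round} shows
$\val_N\le1-4\delta$. The error is thus at least $4\delta-2\xi$, for all $r$
and $\eta$. Hence the linear rate is optimal. Letting $\xi,\eta\to0$ and
$r\to\infty$ shows that the factor $4$ in~\eqref{eq:sharper} is optimal too.
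\end{example}

\subsection{The outer problem}\label{sec:outer}

Consider finitely many adversarial problems, indexed by $s\in S$, each
satisfying the hypotheses of Theorem~\ref{thm:main}. Let $C$ be a set of
decisions $x=(x^-,x^+,\tilde x)$ with $x^\pm\in T^s$ for all $s$, let
$c\colon C\to\R$ and $b\in\R$. Put
\[
  F(x)\coloneqq\sum_{s\in S}\val^s(x^-,x^+),\qquad
  F_N(x)\coloneqq\sum_{s\in S}\val_N^s(x^-,x^+),\qquad
  \bar\kappa_N\coloneqq\sum_{s\in S}\kappa_N^s .
\]
Let $V$, $V_N$ and $V_N^\uparrow$ be the suprema of $c$ over the points of $C$
with $F\ge b$, $F_N\ge b$ and $F_N\ge b-\bar\kappa_N$, respectively, where
$\sup\emptyset=-\infty$. The next statement collects Corollary~3.6,
Theorem~3.7 and Corollary~3.8 of~\cite{DLRR}.

\begin{coroll}\label{cor:outer}
The constraint $F_N(x)\ge b$ implies $F(x)\ge b$, and
$V_N\le V\le V_N^\uparrow$. If $V=\sup\{c(x):x\in C,\ F(x)>b\}$, then
$V_N\to V$ as the grid widths tend to zero.
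\end{coroll}

\begin{proof}
Theorem~\ref{thm:main} gives $F_N\le F\le F_N+\bar\kappa_N$, which proves the
first sentence. Since $\bar\kappa_N\to0$, every $x\in C$ with $F(x)>b$
eventually satisfies $F_N(x)\ge b$. Hence $\liminf V_N\ge c(x)$ for all
such~$x$.
\end{proof}

\section{The Mixed-Integer Formulation}\label{sec:mip}

Finite linear programming duality now suffices to reach the mixed-integer
model. We reproduce this step from \cite[Section~4]{DLRR}, suppressing the
index~$s$. With
\[
  p_y(t)\coloneqq y_1(t-\mu_+)+y_2(\mu_--t)
  +y_3\bigl((t-\mu)^2-\sigma_+^2-r^2-\delta^2/4\bigr),
\]
the dual of~\eqref{eq:lp} maximizes $y_0-\sum_\tau u_\tau z_\tau$ over
$y_0\in\R$ and $y_1,y_2,y_3,z_\tau\ge0$ subject to
\begin{equation}\label{eq:dual}
  y_0\le a\chi_\tau+z_\tau+p_y(t)
  \qquad\text{for }\tau\in T_N,\ t\in\{\tau,\tau+\delta\}\cap T,
\end{equation}
where $\chi_\tau=\one_{\tilde I}(\tau)$. To let $x^\pm$ vary, make the
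$\chi_\tau$ binary variables and add binary variables $\Delta^\pm_\theta$ for
$\theta\in T_N\cup\{t_{\min}-\delta\}$. Impose
\begin{subequations}\label{eq:binary}
\begin{gather}
  \sum_\theta\Delta^\pm_\theta=1,\qquad
  0\le x^\pm-\sum_\theta\theta\,\Delta^\pm_\theta\le\delta,\\
  \chi_\tau\le\sum_{\theta\le\tau-2\delta}\Delta^-_\theta,\qquad
  \chi_\tau\le\sum_{\theta\ge\tau+2\delta}\Delta^+_\theta
  \qquad\text{if }a>0,\\
  \chi_\tau\ge\sum_{\theta\le\tau+\delta}\Delta^-_\theta
  +\sum_{\theta\ge\tau-\delta}\Delta^+_\theta-1\qquad\text{if }a<0.
\end{gather}
\end{subequations}
We have added the index $t_{\min}-\delta$ to the encoding of~\cite{DLRR} so
that it is exact also when an end point equals $t_{\min}$.

\begin{coroll}
A point $x\in C$ satisfies $F_N(x)\ge b$ if and only if the systems
\eqref{eq:dual} and~\eqref{eq:binary}, for all $s\in S$, have a solution with
$\sum_s\bigl(y_0^s-\sum_\tau u^s_\tau z^s_\tau\bigr)\ge b$. Every such $x$
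satisfies $F(x)\ge b$.
\end{coroll}

\begin{proof}
System~\eqref{eq:binary} selects indices $\theta^\pm$ with
$\theta^\pm\le x^\pm\le\theta^\pm+\delta$ and requires $a\chi\le a\one_H$ on
$T_N$. Here $H=[\theta^-+2\delta,\theta^+-2\delta]$ if $a>0$, and
$H=[\theta^--\delta,\theta^++\delta]$ if $a<0$. In both cases
$a\one_H\le a\one_{\tilde I}$ on $T_N$. So $(y,z)$ is dual feasible in every
solution, and weak duality gives $F_N(x)\ge b$.

Conversely, choose $\theta^-<x^-$ and $\theta^+=\fl{x^+}$ if $a>0$, and
$\theta^-=\fl{x^-}$ and $\theta^+<x^+$ if $a<0$. Then
$H\cap T_N=\tilde I\cap T_N$. Thus $\chi=\one_{\tilde I}$ is allowed, and an
optimal dual solution attains $\val_N$. The last claim is part of
Corollary~\ref{cor:outer}.
\end{proof}

\section{Conclusion}

Once the linear program of~\cite{DLRR} is read as a problem over random cells
and their end points, it can be compared with the adversarial problem
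directly. Unbiased rounding proves safety, and a coupling followed by a
mixture proves the error bound. Neither continuous approximations of indicator
functions nor semi-infinite duality are required.

\appendix
\section{Notation}

For comparison with~\cite{DLRR}, the table lists the symbols that we have
abbreviated or renamed.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
here & in~\cite{DLRR} & meaning\\
\midrule
$K,\ \delta,\ \eta$ & $K_N,\ \delta_N,\ \eta_N$ & discretization parameters\\
$r,\ r^2$ & $\mu_+-\mu,\ \mu^2-\mu_+\mu_-$ & moment tolerances\\
$\varphi_\tau$ & $\one^{\eta_N}_{[\tau,\tau+\delta_N]}$ & widened cell indicator\\
$e_\tau,\ u_\tau$ & $\hat\rho^+_N(\tau),\ \bar\rho^+_N(\tau)$ & envelope mass, capacity\\
$\tilde I$ & $\tilde I(a,x^-,x^+)$ & interval in the grid objective\\
$V,\ V_N,\ V_N^\uparrow$ & $\val^*,\ \val_N,\ \val_N^\uparrow$ & outer optimal values\\
\bottomrule
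\end{tabular}
\end{center}

\end{document}
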